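# A Staircase Law for the Sample Size of Weighted Jensen-Shannon Feature Screening with Many Classes under Class-Wise Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Deng screen $P$ covariates against a multi-class response by a weighted Jensen-Shannon divergence. This paper determines how few rows of data any method must read for this task when it may choose the class of each row adaptively. Each covariate has $L$ categories and either is independent of the response or has divergence at least $\varepsilon$ bits. We assume that the class probabilities $\pi_r$ are known, and that $\max_r\pi_r$, $\varepsilon$ and the allowed error tend to zero. We also assume that $L\le(\ln P)^\kappa$ with $\kappa<1$, and that the other parameters are polynomial in $\ln P$. The minimum number of rows for sure screening is then

$$(1+o(1))\,\frac{\ln P}{2\varepsilon}\sum_r\pi_r\left\lceil\log_B\frac1{\max(\pi_r,\varepsilon)}\right\rceil,\qquad B=\frac{\ln P}{L},$$

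provided that classes whose logarithm is close to a positive integer have negligible total probability. The sum is the mean length of a truncated Shannon code for the response, so for equally probable classes the cost rises in integer steps. The same law holds with $1/(4\ln2)$ in place of $1/2$ if $L$ is fixed, all conditional probabilities are bounded below, and $\varepsilon=o(\min_r\pi_r)$. The lower bound covers all sequential designs, and layered designs drawn in advance match it.

**Keywords:** Ultra-High-Dimensional, Multi-Class, Weighted Jensen-Shannon Divergence, Feature Screening, Minimax Lower Bound

## 1. Introduction

In genomics and text classification, the number of covariates can be exponential in a power of the sample size, and the response can have many classes. Labels are often cheap, whereas measuring or reading a full row of covariates is expensive. It is therefore important to know how many rows feature screening requires, and from which classes they should come.

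Fan and Lv [1] introduced sure independence screening. For a categorical response, Huang *et al.* [2] used Pearson's chi-square statistic, Cui *et al.* [3] compared distribution functions, and Ni and Fang [4] used information gain. Jiang and Deng [5] proposed WJS-SIS. Its index is the Jensen-Shannon (JS) divergence between the conditional and unconditional laws of a covariate, averaged with the class probabilities as weights. With $R$ classes and signal level $\varepsilon$, their deviation bound, Equation (8) of [5], yields sure screening at a sample size of order $R^2L^2\ln P/\varepsilon^2$.

The closest lower bounds come from distribution testing. Levi *et al.* [6] studied testing whether $R$ distributions are equal, both when the class of each observation is random and when it is chosen. For chosen classes, Diakonikolas and Kane [7] found the optimal order under total variation separation and constant error. For random classes, Diakonikolas *et al.* [8] found the optimal order at every error probability. At error $1/P$, it contains a term proportional to $\sqrt{RL\ln P}$. Seyfried *et al.* [9] treated Hellinger and mutual information separation, with random classes and constant error. In related work, Malloy and Nowak [10] obtained sharp thresholds for sparse recovery with one null and one alternative law. Jamieson *et al.* [11] studied the choice between sampling many populations and sampling a few at length, and Chen and Wang [12] used subsampling to speed up mutual information filters. These results do not give the leading constant for screening with chosen classes, or its dependence on the class probabilities.

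This paper finds both, in the many-class regime stated in the abstract. Informally, suppose that a signal is carried by a fraction $\alpha$ of the classes. It is used efficiently only by taking between about $L\alpha/\varepsilon$ and $(\ln P)\alpha/\varepsilon$ rows per visited class. With fewer rows an affected class is not recognized, and with more rows too few classes are visited to meet one. The two ends of this range have ratio $B=\ln P/L$. Because $\alpha$ is unknown, each further factor $B$ in its possible values costs one more sample of full size. We prove that adaptivity cannot avoid this cost.

Several tools are borrowed. Sampling at several scales goes back to Levin's work investment strategy [13] and is used in [6] [7]. Sums of thresholded statistics appear in [14], and the variational bound for relative entropy in [15]. Lemma 1 is a pointwise comparison of divergences of the kind studied in [16]. The lower bound uses a sequential form of the truncated second moment method [17].

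Section 2 sets up the problem and describes the layered method, and Section 3 states the theorems. Section 4 evaluates the formula in examples, and Section 5 concludes. The proofs are in the appendix.

## 2. Method

### 2.1. Basic Assumption

The response $Y\in\{1,\dots,R\}$ has known probabilities $\pi_r>0$. The covariates $X=(x_1,\dots,x_P)$ take values in $\{1,\dots,L\}$ and may depend on each other arbitrarily. A continuous covariate cut at fixed points is treated as categorical. Let $p_{j,r}$ be the law of $x_j$ given $Y=r$, and let $\bar p_j=\sum_r\pi_rp_{j,r}$. The set of important covariates is

$$D=\{j:x_j\text{ is not independent of }Y\}.$$

We are given a signal level $\varepsilon\in(0,1)$, an error level $\delta\in(0,1)$ and a model size $d\ge1$.

A *class-wise procedure* with budget $N$ makes $N$ steps. At each step it chooses a class $r$, using all earlier data and independent randomness, and reads a fresh row from the law of $X$ given $Y=r$. It then outputs a set $\hat D$ with $|\hat D|\le d$. A row has *depth* $n$ if it is the $n$th row taken from its class.

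Ordinary random sampling is a class-wise procedure. So is any algorithm that sees the labels of a large random sample and adaptively reads $N$ of its rows.

### 2.2. Information Entropy and Code Length

Put

$$t=\ln P,\qquad B=\frac tL,\qquad h_r=\log_B\frac1{\max(\pi_r,\varepsilon)},\qquad \ell=\sum_r\pi_r\lceil h_r\rceil .$$

Apart from the truncation at $\varepsilon$, the sum $\sum_r\pi_rh_r$ is the entropy of $Y$ in base $B$, and $\ell$ is the mean length of its Shannon code [18]. To handle the rounding, define

$$\ell_u=\sum_r\pi_r\max\{1,\lceil h_r+u\rceil\}=1+\sum_{i\ge1}\Pr(h_Y+u>i).$$

### 2.3. WJS-SIS

We measure the relative entropy $KL$ in nats and, following [5], the JS divergence in bits:

$$JS(p,q)=\frac1{2\ln2}\left[KL\Big(p\,\Big\|\,\frac{p+q}2\Big)+KL\Big(q\,\Big\|\,\frac{p+q}2\Big)\right]\le1 .$$

WJS-SIS ranks the covariates by plug-in estimates of

$$e_j=\sum_r\pi_r\,JS(p_{j,r},\bar p_j).$$

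We consider two models, each with its own constant $c$.

- The *general model* contains all laws with $|D|\le d$ and $e_j\ge\varepsilon$ for every $j\in D$. Here $c=1/2$.
- The *positive model* also requires that $L$ be fixed and that $p_{j,r}(l)\ge c_1$ for all $j,r,l$, with a fixed $c_1\in(0,1/L)$. This is the positivity condition of [5]. Here $c=1/(4\ln2)$.

For either model, $N^*$ is the least budget at which some class-wise procedure has $\Pr(D\subseteq\hat D)\ge1-\delta$ under every law in the model.

### 2.4. Layered SIS

Fix $\eta\in(0,1)$, and let $A$ be the constant in Condition (C2) below, so that $h_r\le A$. Set

$$\gamma=\frac{\eta}{5+3A},\quad \omega=B^\gamma,\quad N_0=(1+\eta)\frac{ct}\varepsilon,\quad \nu_i=\frac t\varepsilon\Big(\frac{\omega^3}B\Big)^i,\quad m_r=\Big\lceil\frac{h_r+2\gamma}{1-3\gamma}\Big\rceil .$$

These choices give

$$m_r\le\lceil h_r+\eta\rceil,\qquad (\omega^3/B)^{m_r}\le\max(\pi_r,\varepsilon)/\omega^2. \tag{1}$$

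The budget is $N=\lceil(1+\eta)N_0\sum_r\pi_rm_r\rceil$, and $\lambda=(L+1)\ln(N+1)$.

**Step 1.** Independently for each class $r$ and each layer $i=1,\dots,m_r$, create a Poisson number of *blocks* with mean $N_0\pi_r/\lceil\nu_i\rceil$. Each such block asks for $\lceil\nu_i\rceil$ fresh rows of class $r$. If more than $N$ rows are requested in total, output the empty set. Otherwise read them.

**Step 2.** Let $n_b$ be the size of block $b$, and let $\hat p_{j,b}$ be the empirical law of $x_j$ in that block. Compute

$$T_j=\min_q\sum_b\big[n_bKL(\hat p_{j,b}\|q)-\lambda\big]_+ .$$

This is a convex minimization over probability vectors $q$.

**Step 3.** Output $\hat D=\{j:T_j\ge(1+\eta/2)t\}$, or the empty set if this set has more than $d$ elements.

## 3. Theoretical Properties

All limits are taken as $P\to\infty$, under the following conditions.

**Condition 1 (C1).** $2\le L\le t^\kappa$ for a fixed $\kappa\in(0,1)$.

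**Condition 2 (C2).** $R$, $d$, $1/\varepsilon$ and $1/\delta$ are at most $B^A$ for a fixed $A$.

**Condition 3 (C3).** $\varepsilon\to0$, $\delta\to0$ and $\max_r\pi_r\to0$.

**Condition 4 (C4).** $\displaystyle\lim_{u\downarrow0}\limsup_{P\to\infty}\Pr\big(|h_Y-i|\le u\text{ for some integer }i\ge1\big)=0$.

**Condition 5 (C5).** $\varepsilon=o(\min_r\pi_r)$.

Conditions (C1) and (C2) describe the ultra-high-dimensional scale, on which $\ln P$ and the other parameters are powers of the sample size. They allow the number of categories to diverge. Condition (C3) says that the signal is weak and that there are many classes. Condition (C4) keeps the code lengths away from their jumps. Condition (C5) is needed only for the upper bound in the positive model.

### Sure Screening, Ranking Consistency and Their Limits

Theorems 3.1 and 3.2 give the upper and lower bounds.

**Theorem 3.1.** Assume (C1) and (C2), and in the positive model also (C5). For every fixed $\eta\in(0,1)$, Layered SIS has budget at most $(1+\eta)^2c\,\ell_\eta t/\varepsilon+1$. For all large $P$ and every law in the model, with probability at least $1-\delta$, it reads all its blocks and

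$$\max_{j\notin D}T_j<(1+\eta/2)t\le\min_{j\in D}T_j .$$

On this event $\hat D=D$.

**Theorem 3.2.** Assume (C1)-(C3). In either model, for every fixed $\eta\in(0,1)$,

$$N^*\ge(1-o(1))\,c\,\ell_{-\eta}\,\frac t\varepsilon .$$

This remains true if exactly one covariate is important and the covariates are independent given $Y$.

Away from the jumps, the two bounds meet.

**Theorem 3.3.** Under (C1)-(C4), the general model has

$$N^*=(1+o(1))\,\frac{\ell\,\ln P}{2\varepsilon}.$$

Under (C1)-(C5), the positive model has

$$N^*=(1+o(1))\,\frac{\ell\,\ln P}{4\varepsilon\ln2}.$$

Beyond the first step, the usual designs are not within a constant factor of the optimum.

**Theorem 3.4.** Assume (C1)-(C3), $\pi_r=1/R$, and $\min(R,1/\varepsilon)\ge B^{1+u}$ for a fixed $u>0$. Consider a procedure that either uses ordinary random sampling or takes the same non-random number of rows from every class it visits. If it has $\Pr(D\subseteq\hat D)\ge1-\delta$ throughout either model, then its budget satisfies $N/N^*\to\infty$.

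## 4. Numerical Illustration

Table 1 evaluates Theorem 3.3 in the general model with $\varepsilon=t^{-4.5}$. Its entries are limits given by the theorem, and no simulation is involved.

**Table 1.** Limits of the code length and of the normalized sample size.

| Class probabilities | $R$ | $L$ | $\ell$ | $\varepsilon N^*/\ln P$ |
|---|---|---|---|---|
| equal | $t^{0.9}$ | fixed | 1 | 1/2 |
| equal | $t^{1.1}$ | fixed | 2 | 1 |
| equal | $t^{1.9}$ | fixed | 2 | 1 |
| equal | $t^{2.1}$ | fixed | 3 | 3/2 |
| equal | $t^{10}$ | fixed | 5 | 5/2 |
| equal | $t^{1.1}$ | $t^{1/2}$ | 3 | 3/2 |
| $\pi_r\propto1/r$ | $t^2$ | fixed | 3/2 | 3/4 |

Raising $R$ from $t^{0.9}$ to $t^{1.1}$ doubles the cost, while raising it further to $t^{1.9}$ costs nothing to first order. The unbalanced probabilities used in [5] lie within a factor of two of $1/R$, so they give the same limits as equal probabilities.

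## 5. Conclusion

Under (C1)-(C4), the number of rows needed for sure screening at weighted JS level $\varepsilon$ is asymptotic to $\ln P/(2\varepsilon)$ times a truncated Shannon code length of the response. The sufficient order $R^2L^2\ln P/\varepsilon^2$ can be reduced this far by choosing classes, and no index or adaptive rule for choosing rows can reduce it further. The staircase persists in the positive model under (C5).

Two cases are not settled here. When (C4) fails, Theorems 3.1 and 3.2 only place the factor between $\ell_{-\eta}$ and $\ell_\eta$. When some class has non-vanishing probability, Theorem 3.1 still applies, but no matching lower bound is claimed.

## Appendix

Lemmas 1 and 2 serve the upper bound, and Lemmas 3 and 4 the lower bound. Write $\langle f,p\rangle=\sum_lf(l)p(l)$ and $\pi(G)=\sum_{r\in G}\pi_r$. For $u\ge0$ let

$$\varphi(u)=u\log_2\frac{2u}{1+u}+\log_2\frac2{1+u},\qquad k(u)=\begin{cases}u\ln u-u+1,&u\le \mathrm e,\\ u-\mathrm e+1,&u>\mathrm e.\end{cases}$$

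Then $JS(p,q)=\frac12\langle\varphi(p/q),q\rangle$ whenever $p\ll q$. Also, $k(u)$ is the maximum of $u\ln(1+\psi)-\psi$ over $-1\le\psi\le\mathrm e-1$. With the convention $0\ln0=0$, it is attained at $\psi=\min(u,\mathrm e)-1$.

**Lemma 1.** We have $0\le\varphi\le k$, and $k(u)/\varphi(u)\to2\ln2$ as $u\to1$. The functions $\varphi(u)$, $k(u)$ and $(u-1)^2/(u+1)$ are within absolute constant factors of each other.

*Proof.* We have $\varphi'(u)=\log_2\frac{2u}{1+u}$ and $\varphi''(u)=1/(u(1+u)\ln2)$. Both $\varphi$ and $k$ vanish at 1, together with their derivatives. On $(0,\mathrm e)$,

$$(k-\varphi)''=\frac1u\Big(1-\frac1{(1+u)\ln2}\Big).$$

Put $u_0=1/\ln2-1<1$. On $[u_0,\mathrm e]$ the function $k-\varphi$ is convex, hence nonnegative. On $[0,u_0]$ it is concave and vanishes at 0, so it is nonnegative there too. For $u>\mathrm e$ we have $k'=1>\varphi'$.

The limit at 1 is $k''(1)/\varphi''(1)=2\ln2$. The ratios of the three functions are continuous and positive for $u\neq1$, and they have finite positive limits at 1 and at infinity. ∎

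**Lemma 2.** In the setting of Theorem 3.1, suppose that all blocks are read regardless of the budget. There is $c'>0$ such that, for large $P$ and every important covariate,

$$\Pr\{T_j<(1+\eta/2)t\}\le\exp(-c'\omega).$$

*Proof.* Drop the index $j$ and put $\beta=\eta/16$. Constants $C$ depend only on $\eta$, and all error terms are uniform over the model.

*Reduction to signal exactly $\varepsilon$.* For a probability vector $p$, write $p^*=(1-z)p+z\bar p$. By continuity, choose $z\in[0,1]$ so that the numbers $\Delta_r=JS(p_r^*,\bar p)$ satisfy $\sum_r\pi_r\Delta_r=\varepsilon$. Then $\sum_r\pi_rp_r^*=\bar p$ and $\Delta_r\le\varepsilon/\max(\pi_r,\varepsilon)$. Joint convexity gives $KL(p\|q)\ge KL(p^*\|q^*)$.

*Choice of one layer for each class.* Put $\theta=t/\omega^2\geq1$. Let $i(r)$ be the least $i\ge1$ with $\nu_i\Delta_r\le\theta$. By (1), $i(r)\le m_r$. Put $n(r)=\lceil\nu_{i(r)}\rceil$. We have $\nu_1=L\omega^3/\varepsilon$, and if $i(r)\ge2$ then $\nu_{i(r)}\Delta_r>\theta\omega^3/B=L\omega$. Hence

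$$n(r)\Delta_r\le2\theta,\qquad \frac1{n(r)}\le\frac{\Delta_r+\varepsilon}{L\omega},\qquad n(r)\le\frac{2L\omega^3}\varepsilon. \tag{2}$$

Give each block one of $M=\lceil\omega\rceil$ colours, uniformly and independently. Fix a colour. Let $\mathcal S$ contain the blocks $b$ of that colour that lie in layer $i(r_b)$, where $r_b$ is the class of $b$.

Put $N'=N_0/M$ and $t'=N'\varepsilon$. The blocks in $\mathcal S$, with their data, form a Poisson process in which class $r$ has mean count $N'\pi_r/n(r)$. Different colours are independent. Note that $t'\asymp t/\omega$, so $\theta=o(t')$.

*Test functions.* On the support of $\bar p$, put

$$u_r=p_r^*/\bar p,\qquad \psi_r=(1-\beta)(\min(u_r,\mathrm e)-1),\qquad f_r=\ln(1+\psi_r).$$

Off the support, set $u_r=1$ and $\psi_r=f_r=0$. Let $y_r=\langle f_r,p_r^*\rangle-\langle\psi_r,\bar p\rangle$. By concavity in $\psi$,

$$(1-\beta)\langle k(u_r),\bar p\rangle\le y_r\le\langle k(u_r),\bar p\rangle .$$

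Lemma 1 gives $\langle k(u_r),\bar p\rangle\ge2\Delta_r$. In the positive model, (C5) gives $\varphi(u_r)\le2\Delta_r/c_1\to0$ uniformly. There $u_r\to1$, and so $\langle k(u_r),\bar p\rangle=(4\ln2+o(1))\Delta_r$. In both models, for large $P$,

$$(1-2\beta)\Delta_r/c\le y_r\le C\Delta_r. \tag{3}$$

Let $v_r=(u_r-1)/(u_r+1)$. Then $|f_r|,|\psi_r|\le C|v_r|\le C$, and Lemma 1 gives $\langle v_r^2,p_r^*+\bar p\rangle\le C\Delta_r$. Separating the cases $u_s\le3$ and $u_s>3$ gives, for every class $s$,

$$p_s^*+\bar p\le4\bar p+4v_s^2(p_s^*+\bar p).$$

It follows that

$$\langle f_r^2+\psi_r^2,\,p_s^*+\bar p\rangle\le C(\Delta_r+\Delta_s),\qquad \langle\psi_r,p_s^*-\bar p\rangle^2\le C(\Delta_r+\Delta_s)\Delta_s. \tag{4}$$

The second bound follows from the first by Cauchy-Schwarz, since $p_s^*-\bar p=v_s(p_s^*+\bar p)$.

For a block $b\in\mathcal S$ of class $s$ and any fixed $g$, the variable $n_b\langle g,\hat p_b^*\rangle$ has mean $n_b\langle g,p_s^*\rangle$. Its variance is at most $n_b\langle g^2,p_s^*\rangle$, because $(1-z)p_s\le p_s^*$. By (2) and (4),

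$$E\big(n_b\langle\psi_r,\hat p_b^*-\bar p\rangle\big)^2\le C\,n(s)\,\theta\,(\Delta_r+\Delta_s). \tag{5}$$

*The contribution of one colour.* With sums over $b\in\mathcal S$, define

$$W=\sum_bn_b,\qquad U=\sum_bn_b\big(\langle f_{r_b},\hat p_b^*\rangle-\langle\psi_{r_b},\bar p\rangle\big),$$

$$V_r=\sum_bn_b\langle\psi_r,\hat p_b^*-\bar p\rangle,\qquad V=\sum_bn_bV_{r_b}.$$

If $W>0$, the sum $\sum_bn_bKL(\hat p_b^*\|q)$ is minimized at $q=\sum_bn_b\hat p_b^*/W$. The inequality $\ln x\le x-1$ gives $KL(p\|q)\ge\langle\ln(1+\psi),p\rangle-\langle\psi,q\rangle$. Applying this at the minimizer, we obtain

$$\Gamma:=\min_q\sum_{b\in\mathcal S}[n_bKL(\hat p_b\|q)-\lambda]_+\ \ge\ U-\frac VW-\lambda|\mathcal S|. \tag{6}$$

The variance of a compound Poisson sum is its mean count times the second moment of a summand. Using (2)-(5), we get four estimates:

- $EW=N'$ and $\operatorname{Var}W\le2N'L\omega^3/\varepsilon=o(N'^2)$, because $\omega^4=o(B)$.
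- $EU\ge(1-2\beta)t'/c$ and $\operatorname{Var}U\le C\sum_rN'\pi_r(n(r)\Delta_r^2+\Delta_r)\le C\theta t'=o(t'^2)$.
- $\lambda E|\mathcal S|\le2\lambda t'/(L\omega)=o(t')$, because $\lambda=O(L\ln t)$.
- $EV_r=0$ and $\operatorname{Var}V_r\le CN'\theta(\Delta_r+\varepsilon)$.

For a Poisson process $\mathcal S$ with intensity $\mu$ and a measurable $F\ge0$, the Mecke equation [19, Theorem 4.1] states that

$$E\sum_{b\in\mathcal S}F(b,\mathcal S)=\int EF(b,\mathcal S+\delta_b)\,\mu(db).$$

Apply it to $n_b|V_{r_b}|$. By (5) with $s=r$, the added block changes $V_r$ by at most $C\theta$ in mean absolute value. Therefore

$$E|V|\le C\sum_rN'\pi_r\Big(\sqrt{N'\theta(\Delta_r+\varepsilon)}+\theta\Big)\le CN'\big(\sqrt{\theta t'}+\theta\big)=o(N't').$$

By (6) and the inequalities of Chebyshev and Markov, $\Gamma\ge(1-3\beta)t'/c$ with probability $1-o(1)$.

*Summing the colours.* The statistic $T$ is at least the sum of the $M$ independent nonnegative variables $\Gamma$. By Hoeffding's inequality, at least $(1-\beta)M$ of them satisfy the last bound, except with probability $\exp(-\beta^2M/2)$. In that case

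$$T\ge(1-4\beta)(1+\eta)t\ge(1+\eta/2)t.\qquad∎$$

For the lower bound, we use a reference law $q$ and random laws $p_1,\dots,p_R$. Given $p_r$, draw an i.i.d. sequence from it. Let $\rho_{r,n}$ be the predictive law of its $n$th term given the earlier terms, and put

$$I_r(n)=KL(\rho_{r,n}\|q).$$

**Lemma 3.** Fix $\beta\in(0,1/10)$ and one of the two models. Let $\alpha\in(0,1]$ and a set $G$ of classes satisfy $\pi(G)\ge\beta$ and $\max_{r\in G}\max(\pi_r,\varepsilon)=o(\alpha)$. Put

$$\iota=\frac{(1+3\beta)\varepsilon}{c\,\pi(G)}.$$

There is a constant $a_0>0$ such that, for large $P$, there are a strictly positive $q$ and independent random laws $p_r$ with the following properties.

(a) Each class is *active* with probability at most $\alpha$, and an inactive class has $p_r=q$. Always $p_r\le2q$. In the positive model, $q$ and all $p_r$ are bounded below by $c_1$.

(b) The weighted JS divergence of $(p_r)$ is at least $\varepsilon$ with probability $1-o(1)$.

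(c) $EI_r(n)\le\iota$ for all $n$, and $EI_r(n)\le162\beta\iota$ for $n\le a_0L\alpha/\varepsilon$.

*Proof.* Make each class in $G$ active independently with probability $\alpha$, and leave the others inactive. By convexity, $EI_r(n)\le E\,KL(p_r\|q)$. Also by convexity, $EI_r(n)$ is at most $\alpha$ times the corresponding expectation for a class known to be active.

*General model.* Put

$$K=L-1,\qquad \mu=\alpha\beta\pi(G),\qquad w=\frac{2\varepsilon}{(1-2\beta)\mu}\to0,\qquad q=\Big(\frac wK,\dots,\frac wK,1-w\Big).$$

In an active class, each category $l\le K$ is emptied independently with probability $\beta$, and its mass is moved to category $L$. Property (a) holds once $w\le1/2$.

Let $z_l$ be the total probability of the classes in which $l$ is emptied. Then $Ez_l=\mu\le\beta$ and $\operatorname{Var}z_l\le\mu\max_G\pi_r=o(\mu^2)$. Since $\varphi\ge0$ and $\varphi(0)=1$, the empty cells alone give a weighted JS divergence of at least

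$$\frac w{2K}\sum_{l\le K}z_l(1-z_l).$$

We have $E|z_l(1-z_l)-\mu(1-\mu)|\le E|z_l-\mu|=o(\mu)$. The displayed quantity is therefore $(1+o_P(1))w\mu(1-\mu)/2$, which proves (b).

Next, $E\,KL(p_r\|q)\le\alpha\beta w/(1-w)\le\iota$. Suppose that the class is known to be active and that $n\le K/w$. Emptying one more category multiplies the likelihood of the first $n-1$ terms by at most $(1+2w/K)^n\le\mathrm e^2$. So each category is empty with posterior probability at most $\mathrm e^2\beta/(1-\beta)\le9\beta$.

The chi-square divergence of the predictive law from $q$ is then at most

$$81\beta^2\Big(w+\frac{w^2}{1-w}\Big)\le162\beta^2w .$$

Since $KL\le\chi^2$, we get $EI_r(n)\le162\alpha\beta^2w\le162\beta\iota$. Finally $K/w\ge\beta^2L\alpha/(5\varepsilon)$, so $a_0=\beta^2/5$ works.

*Positive model.* Let $q$ be uniform, and put

$$w=\frac{8\ln2\,(1+\beta)\varepsilon}{\alpha\pi(G)}\to0,\qquad p_r=q+\xi_r\sqrt{\frac w{2L}}\,(1,-1,0,\dots,0).$$

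Here $\xi_r$ is a fair sign in an active class and is zero otherwise. Property (a) holds for large $P$. Taylor expansion gives a weighted JS divergence of

$$(1+o(1))\frac w{8\ln2}\Big[\sum_r\pi_r\xi_r^2-\Big(\sum_r\pi_r\xi_r\Big)^2\Big].$$

The first sum is $(1+o_P(1))\alpha\pi(G)$ by Chebyshev's inequality. The squared term has mean at most $\alpha\max_G\pi_r=o(\alpha)$. This proves (b).

An active class has $\chi^2(p_r\|q)=w$ and $KL(p_r\|q)=(1+o(1))w/2$, so $EI_r(n)\le\iota$. Given activity, the predictive chi-square divergence is $w$ times the squared posterior mean of $\xi_r$. By Pinsker's inequality, the expectation of that square is at most twice the mutual information between $\xi_r$ and the earlier terms, hence at most $2nw$. For $n\le\beta/w$ we obtain $EI_r(n)\le2\beta\alpha w\le4\beta\iota$. As $L$ is fixed, $a_0=\beta^2/(7L)$ works. ∎

**Lemma 4.** Assume (C1)-(C3), and fix $\eta\in(0,1)$ and $\beta\in(0,1/10)$. Consider a class-wise procedure with $N=O(t/\varepsilon)$ and $\Pr(D\subseteq\hat D)\ge1-\delta$ throughout the model. Let $G_1$ contain all classes, and let $G_i=\{r:h_r>i-1+\eta\}$ for $i\ge2$. Let $m\le A+1$ be the number of $i$ with $\pi(G_i)\ge\beta$. For $i\le m$, put

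$$\alpha_i=(B\ln^2t)^{1-i},\qquad a_i=\frac{a_0L\alpha_i}\varepsilon,\qquad a_i'=\alpha_iN\ln t .$$

Let $N_i$ count the rows with depth in $(a_i,a_i']$. Then $a_{i+1}'=o(a_i)$, so these intervals are disjoint for large $P$. Moreover, there is a single law $\mathbb P_0$ under which, for large $P$ and all $i\le m$,

$$E_0N_i\ge(1-6\beta)\,c\,\pi(G_i)\frac t\varepsilon-162\beta N. \tag{7}$$

*Proof.* We have $a_{i+1}'=\alpha_iN/(B\ln t)=O(a_i/\ln t)$, which is the first claim.

Lemma 3 applies to $(\alpha_1,G_1)$ by (C3). It applies for $2\le i\le m$ because $\max(\pi_r,\varepsilon)<B^{1-i-\eta}=o(\alpha_i)$ on $G_i$. Let $q_i$ be the reference law that it provides. Split the covariates into $m$ groups of nearly equal size. Under $\mathbb P_0$, all covariates are independent of each other and of $Y$, and those in group $i$ have law $q_i$.

Fix $i$ and drop it from $\alpha$, $a$, $a'$ and $q$. Let $P'\asymp P$ be the size of group $i$. For $j$ in this group, obtain $\mathbb P_j$ from $\mathbb P_0$ by drawing the class-conditional laws of $x_j$ from Lemma 3. Let $\mathbb Q$ first choose $J$ uniformly in the group and then follow $\mathbb P_J$.

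Generate in advance a sequence of $N$ values for every covariate and class. A row of depth $n$ reveals the $n$th value of each sequence for its class. Let $\mathcal F_s$ be generated by the procedure's randomness and its first $s$ rows.

The likelihood ratio $Z_j(s)$ of $\mathbb P_j$ to $\mathbb P_0$ on $\mathcal F_s$ has one factor $\rho_{r,n}(x)/q(x)$ for each row. Here $r$ and $n$ are the row's class and depth, and $x$ is its $j$th entry. Each factor is at most 2. Let

$$\sigma_j=\min\{s:Z_j(s)>P^{1-\beta}\},\qquad \tau=\min(\sigma_J,N),$$

with $\sigma_j=\infty$ if the level is never crossed.

*The likelihood ratio must cross the level.* By Lemma 3(b), $\mathbb Q(J\in\hat D)\to1$. On the other hand,

$$\mathbb Q(J\in\hat D,\ \sigma_J>N)=\frac1{P'}\sum_jE_0[Z_j(N);\,j\in\hat D,\ \sigma_j>N]\le\frac{dP^{1-\beta}}{P'}\to0 .$$

Hence

$$\mathbb Q\{Z_J(\tau)>P^{1-\beta}\}\to1. \tag{8}$$

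*Before the crossing, the design cannot exploit covariate $J$.* Let $g\in[0,1]$ be a function of the planted covariate's prior draw and sequences, with mean $\bar g$. Define

$$Z_j^g(s)=Z_j(s)\,E_j[g\mid\mathcal F_s].$$

This is the density of $g\,d\mathbb P_j$ with respect to $\mathbb P_0$ on $\mathcal F_s$. It is therefore a nonnegative $\mathbb P_0$-martingale starting at $\bar g$.

The conditional expectation depends only on the revealed initial segments of the sequences of $x_j$. Thus, given $\mathcal F_s$, the next increment of $Z_j^g$ depends only on the next entry of $x_j$. Under $\mathbb P_0$ these entries are conditionally independent across $j$. So the stopped martingales $Z_j^g(s\wedge\sigma_j)$ are uncorrelated.

Each stopped martingale is bounded by $2P^{1-\beta}$ and has mean at most 1. Their average therefore has variance at most $\zeta^2:=2P^{1-\beta}/P'$. For every $F\in\mathcal F_s$, this gives

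$$E_{\mathbb Q}[g;\,F,\ \sigma_J>s]\le E_0\Big[1_F\,\frac1{P'}\sum_jZ_j^g(s\wedge\sigma_j)\Big]\le\bar g\,\mathbb P_0(F)+\zeta. \tag{9}$$

We apply (9) to the events "row $s+1$ has class $r$ and depth $n$", which belong to $\mathcal F_s$. There are at most $RN^2$ such events, and $RN^2\zeta\to0$ by (C2).

Write $Z_J(\tau)=Z'Z''$, where $Z'$ collects the factors of depth at most $a'$ and $Z''$ collects the rest.

*Deep rows contribute little.* At most $N/a'$ classes reach depth $\lfloor a'\rfloor+1$. Apply (9) at this depth, with $g$ the indicator that class $r$ is active, and sum over $s$ and $r$. The probability that an active class reaches this depth by time $\tau$ is at most

$$\alpha N/a'+o(1)=1/\ln t+o(1).$$

Outside that event, $Z''$ equals the product of the deep factors from inactive classes up to time $\tau$. Given $J$ and the prior draw, the entries in those classes have law $q$, so this product is a stopped martingale of mean 1. Markov's inequality gives $\mathbb Q(Z''>P^\beta)\to0$. By (8),

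$$\mathbb Q\{\ln Z'>(1-2\beta)t\}\to1 .$$

*Shallow rows contribute little.* Given $J$ and the past, the reciprocal of each factor of $Z'$ has mean at most 1. Hence $E_{\mathbb Q}(\ln Z')_-\le E_{\mathbb Q}(1/Z')\le1$, and so

$$E_{\mathbb Q}\ln Z'\ge(1-2\beta-o(1))t .$$

The conditional mean of the logarithm of a factor is $I_r(n)$, which lies in $[0,\ln2]$. Apply (9) with $g=I_r(n)$, and sum over $s$, $r$ and $n\le a'$. By Lemma 3(c),

$$E_{\mathbb Q}\ln Z'\le\iota\,(E_0N_i+162\beta N)+o(1).$$

The last two displays and the definition of $\iota$ give (7). ∎

**Theorem 3.1 proof:**

The bound on the budget follows from (1). The number of requested rows is a compound Poisson sum with mean $N_0\sum_r\pi_rm_r\ge N_0$ and jumps at most $\lceil\nu_1\rceil$. By Chernoff's inequality, it exceeds $N$ with probability at most $\exp\{-\eta^2N_0/(3\lceil\nu_1\rceil)\}$. This is at most $\exp(-c''\omega)$ for some $c''>0$, because $N_0/\nu_1\asymp B/\omega^3\ge\omega$.

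Condition on a design within the budget, and take $j\notin D$. All its entries are i.i.d. from $q=\bar p_j$. A sample of size $n$ has at most $(n+1)^L$ possible empirical laws, and each such law $p$ has probability at most $\exp\{-nKL(p\|q)\}$ [18, Section 11.1]. Therefore

$$E\exp\big\{[n_bKL(\hat p_{j,b}\|q)-\lambda]_+\big\}\le1+\mathrm e^{-\lambda}(N+1)^L=1+\frac1{N+1}.$$

There are at most $N$ blocks, and they are independent, so $E\exp(T_j)\le\mathrm e$. The probability that some unimportant covariate has $T_j\ge(1+\eta/2)t$ is thus at most $\exp(1-\eta t/2)$.

Together with Lemma 2, the total error probability is at most

$$\exp(-c''\omega)+\exp(1-\eta t/2)+d\exp(-c'\omega).$$

By (C2), this is less than $\delta$ for large $P$. ∎

**Theorem 3.2 proof:**

Since $\ell_{-\eta}$ is bounded, it suffices to consider subsequences on which $N^*=O(t/\varepsilon)$. Apply Lemma 4 with $N=N^*$.

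The intervals are disjoint, so $\sum_iN_i\le N$. Also $\sum_{i\ge1}\pi(G_i)=\ell_{-\eta}$, and the terms with $i>m$ total at most $(A+1)\beta$. Summing (7) gives, for large $P$,

$$\big(1+162(A+1)\beta\big)N^*\ge(1-6\beta)\big(\ell_{-\eta}-(A+1)\beta\big)\frac{ct}\varepsilon .$$

Since $\beta$ is arbitrary and $\ell_{-\eta}\ge1$, the bound follows. The screening guarantee was used only for laws with one important covariate and conditionally independent covariates, which proves the last statement. ∎

**Theorem 3.3 proof:**

For $\eta<1/2$ we have $1\le\ell_{-\eta}\le\ell\le\ell_\eta$ and

$$\ell_\eta-\ell_{-\eta}\le\Pr\big(|h_Y-i|\le\eta\text{ for some integer }i\ge1\big).$$

Apply Theorems 3.1 and 3.2, let $P\to\infty$, and then let $\eta\downarrow0$ using (C4). ∎

**Theorem 3.4 proof:**

The positive model is contained in the general model, so Theorem 3.1 gives $N^*=O(t/\varepsilon)$ in both. It is therefore enough to rule out $N=O(t/\varepsilon)$ along a subsequence.

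Suppose that such a subsequence exists. Apply Lemma 4 with $\eta<\min(u,1)$, so that $G_1$ and $G_2$ both contain all classes. For a small enough fixed $\beta$, (7) gives

$$\min(E_0N_1,E_0N_2)\ge\frac{ct}{2\varepsilon}. \tag{10}$$

Under random sampling, each row has expected depth at most $1+N/R$. Since $a_1=a_0L/\varepsilon$, Markov's inequality gives

$$E_0N_1\le\frac{N(1+N/R)}{a_1}=N\cdot O\Big(\varepsilon+\frac BR\Big)=o(t/\varepsilon).$$

This contradicts (10).

If instead exactly $n$ rows are taken from each visited class, then $E_0N_1>0$ forces $n>a_1$. Hence $N_2\le Na_2'/a_1=o(t/\varepsilon)$, which again contradicts (10). ∎
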